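\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\Df}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\co}{\overline{\mathrm{co}}\,}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[BSVIEs with a single reflecting process]{Backward Stochastic Volterra Integral Equations with a single reflecting process: existence and the sharp threshold for uniqueness}
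\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider one-dimensional backward stochastic Volterra integral equations in a Brownian filtration which are held above a continuous obstacle by one nondecreasing process, subject to the classical Skorohod condition $\int_0^T(Y-L)\,dK=0$. A solution exists for square integrable data and a Lipschitz driver under a Kolmogorov-type H\"older condition, of any order $\alpha>0$, in the first time variable. Suppose in addition that the H\"older constants are deterministic and that the gradient of the driver is Lipschitz in $z$ and $\alpha$-H\"older in that time variable. If $\alpha>1/2$, the solution is then unique, and both penalization and backward induction converge to it. The threshold is exact: uniqueness fails at $\alpha=1/2$ for a smooth driver depending only on $z$. It also fails at $\alpha=1$ for a driver which is merely Lipschitz. We apply the results to the payments which keep a time-inconsistent agent from stopping.
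\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The solution $Y$ of a reflected backward stochastic differential equation (BSDE), in the sense of El Karoui {\it et al.} \cite{EK}, is pushed above an obstacle $L$ by a nondecreasing process $K$ which acts only when the constraint binds:
\begin{equation}\label{sk}
\int_0^T(Y(s)-L(s))\,dK(s)=0.
\end{equation}
When the terminal value and the driver depend on the date $t$ of evaluation, as they do for time-inconsistent utilities and risk measures, BSDEs give way to the backward stochastic Volterra integral equations (BSVIEs) of Lin \cite{Lin} and Yong \cite{Y1,Y2}.

Agram and Djehiche \cite{AD} brought reflection into this setting. They solve one reflected BSDE for each $t$ and obtain a family of reflecting processes $K(t,\cdot)$, each carried by the contact set of its own auxiliary equation. They ask which flatness condition is the appropriate one for BSVIEs, and whether an integral condition such as \eqref{sk} is available \cite[Introduction and Remark 2]{AD}.

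In this paper we impose \eqref{sk} as it stands, for the equation
\begin{equation}\label{eq}
Y(t)=\xi(t)+\int_t^Tf(t,s,Y(s),Z(t,s))\,ds+K(T)-K(t)-\int_t^TZ(t,s)\,dW(s).
\end{equation}
This is the equation suggested by penalization, since adding $n(L(s)-y)^+$ to the driver produces a push which does not depend on $t$. Its difficulty lies in the variable $z$. The martingale part of $K(T)$ enters the driver of every date $t$ and comes back as a perturbation of the obstacle. The classical estimate \cite[Proposition 3.6]{EK} controls the martingale part only by the square root of such a perturbation, so it gives no contraction. Comparison arguments are not available in general either, see \cite{WY}.

Let $\alpha$ be the H\"older exponent of the data in $t$. Our results are as follows; the assumptions are stated in full in Section \ref{F}.
\begin{itemize}
\item {\it Existence} (Theorem \ref{T1}). A solution exists under the assumptions of \cite{AD}, for every $\alpha>0$.
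\item {\it Uniqueness} (Theorem \ref{T2}). Let $\alpha>1/2$, let the H\"older constant of $\xi$ be deterministic, and let $\nabla_{y,z}f$ be Lipschitz in $z$ and $\alpha$-H\"older in $t$. Then the solution is unique, it is the limit of the penalized equations, and it is a Lipschitz function of the obstacle for a $2$-variation norm.
\item {\it Sharpness} (Theorem \ref{T3}). Uniqueness fails at $\alpha=1/2$, even with a smooth driver $f(z)$ and a deterministic obstacle. Without the condition on $\nabla_{y,z}f$ it fails at $\alpha=1$.
\end{itemize}
So the classical flatness condition can always be met in the framework of \cite{AD}, but whether it determines the solution depends on the regularity in $t$. There is no such threshold for non-reflected Lipschitz BSVIEs.

Existence rests on a selection lemma for adapted processes, which yields random penalty rates along which the penalized solutions converge. It uses Young measures \cite{Va} and the principle, familiar from Visintin \cite{Vi}, that weak convergence improves to strong convergence at extreme points. Uniqueness rests on a linear estimate for the martingale part of a Snell envelope, and on a bound for the diagonal of a H\"older family of It\^o processes. The first has a deterministic forerunner in the $p$-variation estimate for the Skorohod map of Falkowski and S{\l}omi\'nski \cite{FS}; norms built on stopping time partitions were used for reflected BSDEs by Pham and Zhang \cite{PZ}. Diagonal processes of non-reflected BSVIEs were studied, under differentiability in $t$, by Hamaguchi \cite{Ha} and by Hern\'andez and Possama\"i \cite{HP}. Like \cite{AD} and \cite{Y2}, we work with BSDEs parametrized by $t$.

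Section \ref{F} formulates the problem. Sections \ref{E}, \ref{U} and \ref{N} treat existence, uniqueness and the counterexamples. Section \ref{App} contains the application to time-inconsistent stopping.

\subsection*{Notation and preliminaries}
Let $W$ be a one-dimensional Brownian motion on $(\Omega,\F,\Pf)$, with augmented filtration $(\F_u)_{0\le u\le T}$. We write $\E_u$ for conditional expectation given $\F_u$, and $\|\cdot\|_p$ for the norm of $L^p(\Pf)$. We use the following spaces.
\begin{itemize}
\item $\cS^p$ consists of the continuous adapted $X$ with $\|X\|_{\cS^p}:=\|\sup_s|X(s)|\|_p<\infty$. The same norm is applied to left-continuous processes.
\item $\cH^2$ consists of the progressive $V$ with $\|V\|_{\cH^2}^2:=\E\int_0^TV^2ds<\infty$. We also put $\|V\|_{\BMO}^2:=\sup_u\|\E_u\int_u^TV^2ds\|_\infty$.
\item $\mathbb{L}^2$ consists of the measurable $(Z(t,s))_{t\le s}$, progressive in $s$, such that $\E\int_0^T\int_t^TZ(t,s)^2ds\,dt<\infty$.
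\end{itemize}
The drift and the diffusion coefficient of an {\it It\^o process} are understood to be in $\cH^2$. We need three known facts.

\smallskip
\noindent{\bf (F1)} Let $(U,V)\in\cS^2\times\cH^2$ satisfy $U(u)=\eta+\int_u^Th\,ds-\int_u^TV\,dW$, where $|h|\le g+c|V|$ and $g\ge0$. For $p>1$ there is $C=C(p,c,T)$ with
\[
\E_u\Big[\sup_{s\ge u}|U(s)|^p+\Big(\int_u^TV^2ds\Big)^{\frac p2}+\Big(\int_u^T|h|ds\Big)^p\Big]\le C\,\E_u\Big[\Big(|\eta|+\int_u^Tg\,ds\Big)^p\Big].
\]
This follows from \cite[Proposition 3.2, Theorem 4.2]{BD}, on writing $h=h_0+bV$ with $|h_0|\le g$, $|b|\le c$, and multiplying by indicators of sets in $\F_u$.

\smallskip
\noindent{\bf (F2)} Let $S$ be continuous and adapted, with $S^+\in\cS^2$ and $S(T)\le0$. By \cite{EK} there is a unique $\Sigma(S)=(P,\zeta,K)\in\cS^2\times\cH^2\times\cS^2$, with $K$ nondecreasing and $K(0)=0$, such that
\begin{equation}\label{pot}
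P(u)=K(T)-K(u)-\int_u^T\zeta\,dW,\qquad 0\le u\le T,
\end{equation}
$P\ge S$ and $\int_0^T(P-S)dK=0$. One has $P(u)=\esssup_{\tau\ge u}\E_u[S^+(\tau)]$, and $\Sigma(S)$ is a continuous function of $S^+\in\cS^2$.

\smallskip
\noindent{\bf (F3)} For an interval $J=[a,b]$, let $\psi_J$ be the tent function of height one on $J$. Given processes $X(t,\cdot)$ indexed by an interval $I$, interpolate linearly in $t$ on the $2^k$ dyadic subintervals $J$ of $I$, and let $X_k(s)$ be the value of the interpolant at $(s,s)$. Then
\begin{equation}\label{sch}
X_{k+1}-X_k=\sum_J\psi_JX_J,\qquad X_J:=X(\tfrac{a+b}2,\cdot)-\tfrac12X(a,\cdot)-\tfrac12X(b,\cdot).
\end{equation}

\section{Formulation of the problem}\label{F}

\begin{definition}\label{def}
A solution associated with $(f,\xi,L)$ is a triple $(Y,Z,K)\in\cS^2\times\mathbb{L}^2\times\cS^2$ such that
\begin{itemize}
\item[(a)] for every $t\in[0,T]$, $Z(t,\cdot)\one_{[t,T]}\in\cH^2$ and \eqref{eq} holds a.s.;
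\item[(b)] $Y\ge L$;
\item[(c)] $K$ is nondecreasing, $K(0)=0$, and \eqref{sk} holds.
\end{itemize}
\end{definition}

\begin{remark}
For data independent of $t$, this notion and that of \cite{AD} both reduce to the usual reflected BSDE. In general they differ. Take $T=1$, $f=0$, $L(t)=1-t$ and $\xi(t)=2|1-2t|$. The solution constructed in \cite{AD} is $Y=\xi\vee L$, so $Y(0)=2$. It has $K(\frac12,ds)=ds$ although $Y>L$ on $(\frac35,1]$. Definition \ref{def} gives $Y(t)=\xi(t)+\max_{s\ge t}(L(s)-\xi(s))^+$, so $Y(0)=\frac52$. By Theorem \ref{T2}, penalization converges to the latter.
\end{remark}

\subsection{Assumptions on $(f,\xi,L)$}
Below, $c$ is a constant and the inequalities hold for all values of the variables.
\begin{itemize}
\item[(H1)] Each $\xi(t)$ is $\F_T$-measurable and $\xi(0)\in L^2$. The driver $f:\Omega\times[0,T]^2\times\R^2\to\R$ is progressive in $(\omega,s)$, $f(0,\cdot,0,0)\in\cH^2$, and
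\[
|f(t,s,y,z)-f(t,s,y',z')|\le c(|y-y'|+|z-z'|).
\]
The obstacle is continuous and adapted, $L^+\in\cS^2$ and $L(T)\le\xi(T)$.
\item[(H2)] For some $\alpha\in(0,1]$ and $\beta\ge2$ with $\alpha\beta>1$, we have $\|\xi(t)-\xi(t')\|_\beta\le c|t-t'|^\alpha$, and one of the following holds:
\begin{itemize}
\item[(H2-a)] $|f(t,s,y,z)-f(t',s,y,z)|\le c|t-t'|^\alpha$;
\item[(H2-b)] $|f(t,s,y,z)-f(t',s,y,z)|\le c|t-t'|^\alpha(1+|y|+|z|)$, and $\xi$, $L^+$ and $f(\cdot,\cdot,0,0)$ are bounded by $c$.
\end{itemize}
\end{itemize}
For uniqueness we add the following, with the same $\alpha$.
\begin{itemize}
\item[(H3)] $|\xi(t)-\xi(t')|\le c|t-t'|^\alpha$ a.s., $f$ is $C^1$ in $(y,z)$, and $\nabla f:=\nabla_{y,z}f$ satisfies
\[
|\nabla f(t,s,y,z)-\nabla f(t',s,y,z')|\le c(|t-t'|^\alpha+|z-z'|).
\]
\end{itemize}

\begin{remark}
Assumptions (A1)--(A3) of \cite{AD} imply (H1) and (H2) in the form (H2-a), once $f(t,s,\cdot)$ is replaced by $f(t\wedge s,s,\cdot)$, which leaves \eqref{eq} unchanged. The alternative (H2-b) admits linear drivers $a(t,s)y+b(t,s)z$. Terminal values such as $h(W(t),W(T))$ with Lipschitz $h$ are covered by the existence theorem, but in general not by the uniqueness theorem.
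\end{remark}

By Kolmogorov's theorem we may take $\xi$ continuous, and
\[
D:=\sup_t|\xi(t)|+\sup_tL^+(t)+\Big(\int_0^T\sup_t|f(t,s,0,0)|^2ds\Big)^{1/2}\in L^2.
\]
In Sections \ref{E} and \ref{U}, constants $C$ depend only on $T,c,\alpha,\beta$.

\section{Existence of solutions}\label{E}

\begin{theorem}\label{T1}
Under (H1) and (H2) there exists a solution associated with $(f,\xi,L)$.
\end{theorem}

We first prove bounds which hold uniformly for solutions and for their approximations. We then select a convergent sequence of approximations.

\subsection{Accompanying BSDEs and a priori bounds}\label{adm}
For $x=(y,\zeta)\in\cH^2\times\cH^2$ and $t\in[0,T]$, let $(R^x(t,\cdot),V^x(t,\cdot))$ solve on $[0,T]$ the BSDE
\begin{equation}\label{acc}
R^x(t,u)=\xi(t)+\int_u^Tf\big(t,s,y(s),\zeta(s)+V^x(t,s)\big)ds-\int_u^TV^x(t,s)\,dW(s).
\end{equation}
By (F1) this pair is a Lipschitz function of $x$ with values in $\cS^2\times\cH^2$, uniformly in $t$.

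Let $K$ be adapted, nondecreasing and left-continuous, with $K(0)=0$ and $K(T)\in L^2$. Define $P(u):=\E_u[K(T)]-K(u)\ge0$, and define $\zeta$ by \eqref{pot}. Let $Y\in\cH^2$ and $x=(Y,\zeta)$. Subtracting \eqref{pot} from \eqref{eq} and using uniqueness for \eqref{acc}, we see that \eqref{eq} holds at a given $t$ if and only if
\begin{equation}\label{dec}
Y(t)=P(t)+R^x(t,t),\qquad Z(t,\cdot)=\zeta+V^x(t,\cdot)\ \text{ on }[t,T].
\end{equation}
We write $r(t):=R^x(t,t)$, use \eqref{dec} to extend $Z$ to $[0,T]^2$, and omit $x$ when no confusion can arise.

A non-reflected BSVIE with a Lipschitz driver and square integrable data has a unique solution in $\cH^2\times\mathbb{L}^2$, on every interval $[s,T]$, see \cite{Y1,Y2}. We use \eqref{dec} to define such solutions at every $t$. Call $(Y,Z,K)$ {\it admissible} if it is of one of the following three kinds.
\begin{itemize}
\item A {\it solution} in the sense of Definition \ref{def}.
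\item The {\it penalized triple} of a bounded progressive rate $\lambda\ge0$. This is the solution of \eqref{eq} with $dK=\lambda(L-Y)^+ds$.
\item The {\it discrete triple} of a grid $0=s_0<\dots<s_m=T$. This is the solution of \eqref{eq} with $K(t)=\sum_{s_i<t}k_i$, where $k_i\in L^2(\F_{s_i})$ and
\begin{equation}\label{disc}
k_i\ge0,\qquad Y(s_i)\ge L(s_i),\qquad k_i\,(Y(s_i)-L(s_i))=0,\qquad i<m.
\end{equation}
\end{itemize}
In the last case, $Y_i:=Y(s_i)-k_i$ depends only on $k_{i+1},\dots,k_{m-1}$. So \eqref{disc} determines $k_i=(L(s_i)-Y_i)^+$ by backward induction.

\begin{lemma}\label{apr}
Assume (H1) and (H2). There are $\Lambda\in\cS^2$ and constants $C_\eps$ such that every admissible triple has the following properties.
\begin{itemize}
\item[(i)] $\E_u\int_u^T(Y(s)^2+\zeta(s)^2+V(t,s)^2)ds\le C\,\E_u[D^2]$ for all $t,u$.
\item[(ii)] $\|R(t,\cdot)-R(t',\cdot)\|_{\cS^\beta}+\|V(t,\cdot)-V(t',\cdot)\|_{\cH^2}\le C|t-t'|^\alpha$. Under (H3), also $\|V(t,\cdot)-V(t',\cdot)\|_{\BMO}\le C|t-t'|^\alpha$.
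\item[(iii)] The process $r$ has a continuous modification, and $|r|\le\Lambda$. For every $\eps>0$, it is within $\eps$ in $\cS^2$ of an It\^o process whose drift has $\cH^2$-norm at most $C_\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (F1) with $p=3/2$, for each $t$,
\[
|r(t)|\le\Gamma(t):=C\,\E_t\Big[\Big(D+\int_t^T|x|\,ds\Big)^{3/2}\Big]^{2/3}\quad\text{a.s.}
\]
This bound also holds $dK$-a.e.: by continuity for a solution, by Fubini's theorem for a penalized triple, and trivially for a discrete one. Since $dK$ is carried by $\{Y\le L\}$, it is carried by $\{P\le L^++\Gamma\}$. Put
\begin{equation}\label{tau}
\tau_s:=\inf\{s'\ge s:K(s')>K(s)\}\wedge T.
\end{equation}
Then $P(s)=\E_s[P(\tau_s)]$ and $P(\tau_s)\le(L^++\Gamma)(\tau_s)$. Hence $P(s)\le\E_s[\eta_v]$ for $s\ge v$, where $\eta_v:=\sup_{[v,T]}(L^++\Gamma)$.

Fix $q\in\{7/4,2\}$, $u\in[0,T]$ and $F\in\F_u$, and write $\|\cdot\|$ for the $L^q$-norm on $F$. For $v\ge u$ put $e(v):=\|(\int_v^T|x|^2ds)^{1/2}\|$, which is finite, with $e(v)=0$ for $v\ge T$. Garsia's inequality \cite[VI.99]{DM} gives $\|K(T)-K(v)\|\le q\|\eta_v\|$. The inequalities of Doob and Burkholder--Davis--Gundy now give, for every $\delta>0$,
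\[
e(v)\le C\|\eta_v\|\le C\Big\|D+\int_v^T|x|\,ds\Big\|\le C\big(\|D\|+\sqrt\delta\,e(v)+e(v+\delta)\big).
\]
Choose $\delta$ with $C\sqrt\delta\le1/2$ and iterate. We get $e(u)\le C\|D\|$, that is,
\[
\E_u\Big[\Big(\int_u^T|x|^2ds\Big)^{q/2}\Big]\le C\,\E_u[D^q].
\]
For $q=2$, this and (F1) prove (i). For $q=7/4$, it gives $\Gamma(u)\le\Lambda(u):=C\,\E_u[D^{7/4}]^{4/7}$, and $\Lambda\in\cS^2$ by Doob's inequality.

(ii) Apply (F1) to $R(t,\cdot)-R(t',\cdot)$, with $p=\beta$ and with $p=2$. Under (H2-a) we can take $g=c|t-t'|^\alpha$. Under (H2-b) we take $g=c|t-t'|^\alpha g_0$, where $g_0=1+|Y|+|Z(t',\cdot)|$. In that case $D$ is bounded, so $\|g_0\|_{\BMO}\le C$ by (i), and $\|\int_0^Tg_0\,ds\|_\beta\le C$ by Garsia's inequality.

(iii) Apply \eqref{sch} to $R$ on $[0,T]$. The tents have disjoint interiors, so (ii) gives $\|R_{k+1}-R_k\|_{\cS^\beta}\le C2^{k/\beta-k\alpha}$. Thus $R_k$ converges in $\cS^2$, at a uniform rate, to a modification of $r$. Each $R_k$ is an It\^o process. By (i) and (ii), its drift is bounded in $\cH^2$ by a constant depending only on $k$ and the data.
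\end{proof}

From now on $r$ is continuous and $Y=P+r$. Since $r(T)=\xi(T)\ge L(T)$, we may form $(\hat P,\hat\zeta,\hat K):=\Sigma(L-r)$. The {\it defect} of the triple is $\|\hat P-P\|_{\cS^2}+\|\hat\zeta-\zeta\|_{\cH^2}$. It vanishes for a solution, by uniqueness in (F2).

\begin{lemma}\label{cons}
Assume (H1) and (H2). As $n\to\infty$, the defect tends to zero uniformly over penalized triples with $\lambda\ge n$ and discrete triples with mesh at most $1/n$.
\end{lemma}

\begin{proof}
Put $\bar L:=L\vee(-\Lambda)\in\cS^2$ and $S:=\bar L-r$. Then $S^+=(L-r)^+$. With $\tau_s$ as in \eqref{tau}, we have $P(\tau_s)\le S^+(\tau_s)$, hence $P\le\hat P$.

The backward moving averages of $\bar L$ are It\^o processes converging to $\bar L$ in $\cS^2$. So by Lemma \ref{apr}(iii) there is an It\^o process $S_1$, with drift $\mu$, such that $\theta:=\sup|S-S_1|$ satisfies $\|\theta\|_2\le2\eps$ and $\|\mu\|_{\cH^2}\le C'_\eps$. Here $C'_\eps$ does not depend on the triple. We claim that
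\begin{equation}\label{low}
S(u)-P(u)\le\E_u[\eta],\qquad\eta:=2\theta+n^{-1/2}\Big(\int_0^T\mu^2ds\Big)^{1/2}.
\end{equation}
For a discrete triple, let $s_i$ be the first grid point with $s_i\ge u$. Then $P(u)=\E_u[P(s_i)]\ge\E_u[S(s_i)]$, and \eqref{low} follows. For a penalized triple, $Q:=S_1-P$ has drift $\mu+\lambda(S-P)^+\ge\mu+nQ-n\theta$, and $Q(T)\le\theta$. Therefore
\[
Q(u)\le\E_u\Big[e^{-n(T-u)}\theta+\int_u^Te^{-n(s-u)}(|\mu(s)|+n\theta)\,ds\Big],
\]
which again gives \eqref{low}.

By \eqref{low}, the nonnegative supermartingale $P(u)+\E_u[\eta]$ dominates $S^+$, hence $\hat P$. So $\|\hat P-P\|_{\cS^2}\le8\eps+2C'_\eps n^{-1/2}$. Finally, $A:=\hat K-K$ satisfies $A(T)^2\le2\int(A(T)-A(s))\,dA(s)$, so that
\[
\|\hat\zeta-\zeta\|_{\cH^2}^2\le\E[A(T)^2]\le2\,\E\int(\hat P-P)\,dA\le2\|\hat P-P\|_{\cS^2}\|\hat K(T)\|_2.
\]
The last factor is at most $2\|L^++\Lambda\|_{\cS^2}$, by Garsia's inequality.
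\end{proof}

\subsection{A selection lemma}
The bounds above give no compactness in $\omega$. What replaces it is that approximations can be pasted together along events of the past. Let $\Df$ be the set of dyadic points of $[0,T]$.

\begin{lemma}\label{sel}
Let $\cX_1\supset\cX_2\supset\cdots$ be nonempty sets of adapted $[-1,1]$-valued processes indexed by $\Df$. Suppose that for all $n$, $s\in\Df$, $F\in\F_s$ and $X,X'\in\cX_n$, some element of $\cX_n$ equals $\one_FX+\one_{F^c}X'$ on $\Df\cap[s,T]$. Then there are $X^n\in\cX_n$ such that $X^n(s)$ converges in probability for every $s\in\Df$.
\end{lemma}

\begin{proof}
For $s\in\Df$, let $\Xi_s:=[-1,1]^{\Df\cap[s,T]}$, with coordinates $w_q$. Let $\cC_s$ be the space of bounded functions on $\Omega\times\Xi_s$ which are $\F_T$-measurable in $\omega$ and continuous in $w$. Let $\cR_s$ consist of the nonnegative $\rho\in\cC_s$ which are $\F_s\otimes\sigma(w_s)$-measurable. Let $\cY_s$ be the set of probability measures on $\Omega\times\Xi_s$ with first marginal $\Pf$ on $\F_T$. It is convex, and compact for the weak topology defined by $\cC_s$, see \cite{Va}. For $q\le s$, the projection $\pi_s:\cY_q\to\cY_s$ is affine and continuous. By compactness it commutes with closed convex hulls, and with intersections of chains of closed sets.

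A measure $\nu$ is {\it pure at $s$} if $w_s=v(\omega)$ $\nu$-a.s.\ for some $\F_s$-measurable $v$. A {\it pasting at $s$} of $\nu$ and $\nu'$ is a measure $\one_F\nu+\one_{F^c}\nu'$ with $F\in\F_s$. A set $N\subset\cY_s$ is {\it stable} if
\[
N=\{\nu\in\cY_s:\ \nu(\rho\phi)\le0\text{ for all }\rho\in\cR_s,\ \phi\in\Phi\}
\]
for some $\Phi\subset\cC_s$ which contains $\eta-\E_s[\eta]$ for all bounded $\F_T$-measurable $\eta$. Stable sets are compact, convex and closed under pasting at $s$. Intersections of stable sets are stable.

\smallskip
{\it Step 1. The extreme points of a stable set $N\subset\cY_s$ are pure at $s$.}
Let $\nu\in N$, $v:=\nu[w_s\,|\,\F_s]$ and $\rho_\pm:=1\pm(w_s-v)/2\in\cR_s$. For bounded $\eta$ we have $\nu(\rho_\pm\eta)=\nu(\rho_\pm\E_s[\eta])=\E[\eta]$, so $\rho_\pm\nu\in\cY_s$. As $\cR_s$ is closed under products, $\rho_\pm\nu\in N$. The average of these two measures is $\nu$. If $\nu$ is extreme, then $w_s=v$ $\nu$-a.s.

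\smallskip
{\it Step 2. If a nonempty $B\subset\cY_s$ is closed under pasting at $s$ and consists of measures pure at $s$, then $\co B$ is stable.}
Let $\Phi$ be the set of $\phi\in\cC_s$ with $\nu[\phi\,|\,\F_s]\le0$ for all $\nu\in B$, and let $N$ be the stable set it defines. By purity $B\subset N$, hence $\co B\subset N$. Given $\phi\in\cC_s$, put $h:=\esssup_{\nu\in B}\nu[\phi\,|\,\F_s]$. Pasting makes this family directed upwards, so $\E[h]=\sup_{\nu\in B}\nu(\phi)$. Since $\phi-h\in\Phi$, every $\nu'\in N$ satisfies $\nu'(\phi)\le\sup_{\nu\in B}\nu(\phi)$. The Hahn--Banach theorem gives $N\subset\co B$.

\smallskip
{\it Step 3. A minimal set.}
Call $M\subset\cY_0$ {\it good} if it is nonempty, compact and convex, and $\pi_sM$ is stable for every $s\in\Df$. The intersection of a chain of good sets is good. Identify $X\in\cX_n$ with the measure $\Pf(d\omega)\delta_{X(\omega)}(dw)$. By the hypothesis and Step 2, $\co\cX_n$ is good. By Zorn's lemma, $\bigcap_n\co\cX_n$ contains a minimal good set $M$.

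Let $B_s$ be the set of elements of $M$ which are pure at $s$. We claim that
\begin{equation}\label{min}
M=\co B_s\qquad\text{for every }s\in\Df.
\end{equation}
It suffices to show that $M':=\co B_s$ is good. By Step 1 and the Krein--Milman theorem, $\pi_sM'=\pi_sM$. Hence $M'$ is nonempty and $\pi_qM'=\pi_qM$ for $q\ge s$. Let $q<s$. The set $\pi_qB_s$ is the union, over $\F_s$-measurable $[-1,1]$-valued $v$, of the closed faces $\{\nu\in\pi_qM:\nu(|w_s-v|)=0\}$ of $\pi_qM$. The extreme points of such a face are extreme in $\pi_qM$, hence pure at $q$. By the Krein--Milman theorem again,
\[
\pi_qM'=\co\{\nu\in\pi_qM:\ \nu\text{ is pure at }q\text{ and at }s\}.
\]
The set in braces is closed under pasting at $q$, because $\F_q\subset\F_s$. By Step 2, $\pi_qM'$ is stable. This proves \eqref{min}.

\smallskip
{\it Step 4. Conclusion.}
Choose summable weights $\gamma_s>0$. The map
\[
m(\nu):=\big(\nu[w_s\,|\,\F_T],\ \nu[w_s^2\,|\,\F_T]\big)_{s\in\Df}
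\]
is affine and weakly continuous into the Hilbert space of families $(v_s,v'_s)$ with squared norm $\sum_s\gamma_s\E[|v_s|^2+|v'_s|^2]$. By \cite{Li}, the weakly compact convex set $m(M)$ has a strongly exposed point $(v,v')$. This means that some continuous linear functional attains its maximum over $m(M)$ at $(v,v')$, and that every maximizing sequence converges to $(v,v')$ in norm. By \eqref{min}, for each $s$ there is a maximizing sequence in $m(B_s)$. It follows that $v'_s=v_s^2$ for every $s$.

Take $\nu\in M$ with $m(\nu)=(v,v')$. All conditional variances vanish, so $\nu(\phi)=0$ for $\phi:=\sum_s\gamma_s|w_s-v_s|\in\cC_0$. Since $\nu\in\co\cX_n$, there is $X^n\in\cX_n$ with $\sum_s\gamma_s\E|X^n(s)-v_s|\le1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
Let $r^\lambda$ be the process $r$ of the penalized triple of rate $\lambda$, and put
\[
\cX_n:=\big\{(r^\lambda(s)/(1+\Lambda(s)))_{s\in\Df}:\ \lambda\text{ bounded and progressive},\ \lambda\ge n\big\}.
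\]
Suppose two rates agree on $F\times[s,T]$, where $F\in\F_s$. After multiplication by $\one_F$, the two pairs $(Y,Z)$ solve the same Lipschitz BSVIE on $[s,T]$. So the two processes $Y$ agree on $F\times[s,T]$, and then so do the processes $P$ and $r$. Given $\lambda,\lambda'\ge n$, consider the rate equal to $n$ before $s$ and to $\one_F\lambda+\one_{F^c}\lambda'$ from $s$ on. It shows that the hypothesis of Lemma \ref{sel} holds.

We obtain rates $\lambda_n\ge n$ such that $r^n(s):=r^{\lambda_n}(s)$ converges in probability for each $s\in\Df$. As $|r^n|\le\Lambda$, it converges in $L^2$. Take a dyadic grid of mesh $h$, let $\bar s$ be the first grid point with $\bar s\ge s$, and put $r^n_h(s):=\E_s[r^n(\bar s)]$. For fixed $h$, the sequence $r^n_h$ is Cauchy for $\|\cdot\|_{\cS^2}$, by Doob's inequality. By Lemma \ref{apr}(iii),
\[
\sup_n\|r^n-r^n_h\|_{\cS^2}\le3\eps+2\sqrt h\,C_\eps.
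\]
Hence $r^n$ converges in $\cS^2$ to some $r$ with $r(T)=\xi(T)$.

Let $(P,\zeta,K):=\Sigma(L-r)$, $Y:=P+r$ and $x:=(Y,\zeta)$. Properties (b) and (c) of Definition \ref{def} hold by construction. By (F2) and Lemma \ref{cons}, the pairs $x^n=(P^n+r^n,\zeta^n)$ of the penalized triples converge to $x$ in $\cH^2\times\cH^2$. Therefore $r(t)=\lim_nR^{x^n}(t,t)=R^x(t,t)$ for every $t$. Put $Z(t,\cdot):=\zeta+V^x(t,\cdot)$. By passage to the limit in Lemma \ref{apr}(ii), this is a continuous function of $t$ with values in $\cH^2$, so it has a version in $\mathbb{L}^2$. Now \eqref{dec} holds, which is property (a). \qed

\section{Uniqueness and convergence of penalization}\label{U}

For $G\in\cS^2$ and an interval $I=[u,v]$, define the seminorm
\[
[G]_I:=\sup\Big(\E\sum_i\osc(G;[\tau_i,\tau_{i+1}])^2\Big)^{1/2}.
\]
Here $\osc$ is the maximum minus the minimum, and the supremum is over all finite sequences of stopping times $u=\tau_0\le\dots\le\tau_m=v$. By Minkowski's inequality, $[G]_{[u,T]}\le[G]_{[u,v]}+[G]_{[v,T]}$. We measure the distance between two triples by
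\[
\mathbf d:=\|Y-Y'\|_{\cS^2}+\sup_t\|(Z-Z')(t,\cdot)\one_{[t,T]}\|_{\cH^2}+\|K-K'\|_{\cS^2}.
\]

\begin{theorem}\label{T2}
Assume (H1), (H2) and (H3) with $\alpha>1/2$.
\begin{itemize}
\item[(i)] There is exactly one solution associated with $(f,\xi,L)$.
\item[(ii)] The penalized triples with $\lambda\equiv n$ converge to it for the distance $\mathbf d$.
\item[(iii)] If $(f,\xi,L')$ satisfies the same assumptions and $L-L'\in\cS^2$, then the two solutions satisfy $\mathbf d\le C\big([L-L']_{[0,T]}+\|L(T)-L'(T)\|_2\big)$.
\end{itemize}
\end{theorem}

We show that $[\,\cdot\,]$ is strong enough to control the martingale part of a Snell envelope, and weak enough to be controlled on the diagonal of a H\"older family.

\subsection{A linear estimate for Snell envelopes}

\begin{proposition}\label{lip}
Let $S,S'$ be as in (F2), with $G:=S-S'\in\cS^2$. Put $(\bar P,\bar\zeta,A):=\Sigma(S)-\Sigma(S')$ and $N:=[G]_{[u,T]}+\|G(T)\|_2$. Then
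\[
\Big\|\sup_{s\ge u}|\bar P(s)|\Big\|_2\le2N,\qquad\|\bar\zeta\one_{[u,T]}\|_{\cH^2}\le4N.
\]
\end{proposition}

\begin{proof}
The first bound follows from $|\bar P(s)|\le\E_s[\sup_{[u,T]}|G|]$ and Doob's inequality.

Put $M:=\int_0^\cdot\bar\zeta\,dW$, so that $d\bar P=dM-dA$ with $A=K-K'$. Since $\bar P-G=(P-S)-(P'-S')$, the measure $dK$ vanishes on $\{\bar P>G\}$ and $dK'$ vanishes on $\{\bar P<G\}$. In particular $(\bar P-G)\,dA\le0$. Fix $h>0$ and define
\[
\tau_0:=u,\qquad\sigma_i:=(\tau_i+h)\wedge T,\qquad\tau_{i+1}:=\inf\{s\ge\sigma_i:\bar P(s)=G(s)\}\wedge T.
\]
This sequence reaches $T$ in a bounded number of steps, and $A$ is monotone on each $[\sigma_i,\tau_{i+1}]$. Put
\[
O_i:=\osc(G;[\tau_i,\tau_{i+1}])+|G(T)|\one_{\{\tau_i<\tau_{i+1}=T\}},\qquad p_i:=(\bar P-G)(\tau_i)\one_{\{\tau_i<T\}},
\]
and $\Delta_iM:=M(\tau_{i+1})-M(\tau_i)$. Then $\E\sum_iO_i^2\le N^2$, and $|\bar P(\tau_{i+1})-G(\tau_i)|\le O_i$ on $\{\tau_i<T\}$. It\^o's formula for $(\bar P-G(\tau_i))^2$ gives
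\begin{equation}\label{ito}
\E\big[|\Delta_iM|^2+p_i^2\big]\le\E\Big[O_i^2+2\int_{\tau_i}^{\tau_{i+1}}(G(s)-G(\tau_i))\,dA(s)\Big].
\end{equation}
Let $a_i$ be the variation of $A$ on $[\tau_i,\sigma_i]$. Let $w_h$ be the largest oscillation of $G$ or $A$ over an interval of length at most $h$. By monotonicity, the integral in \eqref{ito} is at most $w_ha_i+O_i|A(\tau_{i+1})-A(\sigma_i)|$. Since $dA=dM-d\bar P$ and $|A(\sigma_i)-A(\tau_i)|\le\sqrt{w_ha_i}$,
\[
|A(\tau_{i+1})-A(\sigma_i)|\le|\Delta_iM|+O_i+|p_i|+\sqrt{w_ha_i}.
\]
Insert this in \eqref{ito}, use $2O_i|p_i|\le O_i^2+p_i^2$, and sum over $i$. With $z:=\|\bar\zeta\one_{[u,T]}\|_{\cH^2}$ and $\eps_h:=\E[w_h(K(T)+K'(T))]$, the Cauchy--Schwarz inequality yields
\[
z^2\le4N^2+2Nz+2\eps_h+2N\sqrt{\eps_h}.
\]
By dominated convergence $\eps_h\to0$ as $h\to0$. Hence $z\le(1+\sqrt5)N\le4N$.
\end{proof}

\subsection{The diagonal of a H\"older family}
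For an It\^o process with $dX=\mu\,ds+\sigma\,dW$, put
\[
|X|_I:=\Big\|\sup_I|X|\Big\|_2+\Big\|\int_I|\mu|\,ds\Big\|_2+\|\sigma\one_I\|_{\cH^2}.
\]
Doob's inequality on each $[\tau_i,\tau_{i+1}]$ shows that $[X]_I\le4|X|_I$.

\begin{lemma}\label{diag}
Let $I=[u,v]$ and $\alpha>1/2$. Let $X(t,\cdot)$, $t\in I$, be It\^o processes with $|X(t,\cdot)-X(t',\cdot)|_I\le\kappa|t-t'|^\alpha$. If $G$ is a continuous modification of $t\mapsto X(t,t)$, then
\[
[G]_I\le4|X(u,\cdot)|_I+C\kappa(v-u)^\alpha.
\]
\end{lemma}

\begin{proof}
Use (F3). We have $X_0(s)=X(u,s)+\frac{s-u}{v-u}(X(v,s)-X(u,s))$, so $X_0$ satisfies the asserted bound by the product rule. The product rule also gives $[\psi_JX_J]_J\le C|X_J|_I\le C\kappa|J|^\alpha$.

The process $H:=X_{k+1}-X_k$ vanishes at the endpoints of every $J$ of generation $k$. So for every interval $\Delta$,
\[
\osc(H;\Delta)^2\le2\sum_J\osc(H;\Delta\cap J)^2.
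\]
Truncating the stopping times to each $J$, we get
\[
[H]_I^2\le2\sum_J[\psi_JX_J]_J^2\le C\kappa^2(v-u)^{2\alpha}\,2^{k(1-2\alpha)}.
\]
Since $\alpha>1/2$, the square roots of these bounds are summable in $k$. Since $H(u)=0$, they also bound $\|\sup_I|H|\|_2$. So $X_k$ converges uniformly on $I$, almost surely. The limit is $G$, and Minkowski's inequality finishes the proof.
\end{proof}

We also use the known inequality (see \cite{DT})
\begin{equation}\label{bmo}
\Big\|\int_0^T|\gamma h|\,ds\Big\|_2\le2\|\gamma\|_{\BMO}\|h\|_{\cH^2}.
\end{equation}
To check it, take $\gamma,h$ bounded and put $J(s):=\int_0^s|\gamma h|$. Then $J(T)^2=2\int_0^TJ|\gamma h|\,ds$, while $\E\int_0^TJ^2\gamma^2ds=\E\int_0^T(\int_s^T\gamma^2)\,d(J^2)(s)\le\|\gamma\|_{\BMO}^2\E[J(T)^2]$. Now apply the Cauchy--Schwarz inequality.

\subsection{Proof of Theorem \ref{T2}}
Take two admissible triples, for the obstacles $L$ and $L'$. Let $\eps$ be the sum of their defects and of $[L-L']_{[0,T]}+\|L(T)-L'(T)\|_2$. We prove that
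\begin{equation}\label{key}
\mathbf d\le C\eps.
\end{equation}
Together with Theorem \ref{T1} and Lemma \ref{cons}, this gives all three assertions.

Denote differences by a bar. Put $e(u):=\|\bar x\one_{[u,T]}\|_{\cH^2}$, with $e(u)=0$ for $u\ge T$. The process $\bar R(t,\cdot)$ solves a BSDE with terminal value $0$ and driver $b(t,s)\cdot(\bar Y(s),\bar\zeta(s)+\bar V(t,s))$, where
\[
b(t,s):=\int_0^1\nabla f\big(t,s,Y'(s)+\theta\bar Y(s),Z'(t,s)+\theta\bar Z(t,s)\big)\,d\theta.
\]
The components of $b$ are bounded by $c$. By (F1), for every $\delta\in(0,1]$,
\begin{equation}\label{one}
|\bar R(t,\cdot)|_{[u,T]}\le C\Big\|\int_u^T|\bar x|\,ds\Big\|_2\le C\big(\sqrt\delta\,e(u)+e(u+\delta)\big).
\end{equation}
By (H3) and Lemma \ref{apr}(ii), $\|b(t,\cdot)-b(t',\cdot)\|_{\BMO}\le C|t-t'|^\alpha$. The driver of $\bar R(t,\cdot)-\bar R(t',\cdot)$ is bounded in absolute value by
\[
c\,|\bar V(t,s)-\bar V(t',s)|+|b(t,s)-b(t',s)|\,\big(|\bar x(s)|+|\bar V(t',s)|\big).
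\]
So (F1), \eqref{bmo} and \eqref{one} give
\begin{equation}\label{two}
|\bar R(t,\cdot)-\bar R(t',\cdot)|_{[u,T]}\le C|t-t'|^\alpha e(u).
\end{equation}
Let $v:=(u+\delta)\wedge T$. Apply Lemma \ref{diag} on $[u,v]$, using \eqref{one} and \eqref{two}. Apply it also on $[v,T]$, using the same bounds with $v$ in place of $u$. Since $\delta^\alpha\le\sqrt\delta$, we obtain
\begin{equation}\label{three}
[\bar r]_{[u,T]}\le C\big(\sqrt\delta\,e(u)+e(u+\delta)\big),
\end{equation}
with $C$ independent of $\delta$.

Now apply Proposition \ref{lip} to $L-r$ and $L'-r'$. As $\bar r(T)=0$ and $\bar Y=\bar P+\bar r$,
\begin{equation}\label{four}
\Big\|\sup_{[u,T]}(|\bar P|+|\bar Y|)\Big\|_2+\|\bar\zeta\one_{[u,T]}\|_{\cH^2}\le C\big([\bar r]_{[u,T]}+\eps\big).
\end{equation}
Hence $e(u)\le C(\sqrt\delta\,e(u)+e(u+\delta)+\eps)$. Choose $\delta$ with $C\sqrt\delta\le1/2$ and iterate to get $e(0)\le C\eps$. Then \eqref{three} and \eqref{four} bound $\bar Y$, $\bar P$ and $\bar\zeta$ by $C\eps$. The bound for $\bar Z$ follows from \eqref{one}, and the bound for $\bar K$ from \eqref{pot}. This proves \eqref{key}. \qed

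\section{Failure of uniqueness}\label{N}

\begin{theorem}\label{T3}
Let $T>0$. In each of the following two cases there are bounded data, with a deterministic obstacle, for which two solutions exist with different values of $Y(0)$.
\begin{itemize}
\item[(i)] (H1), (H2) and (H3) hold with $\alpha=1/2$, and $f=f(z)$ is deterministic, smooth and compactly supported.
\item[(ii)] (H1) and (H2) hold with $\alpha=1$, and $\xi=0$.
\end{itemize}
In both cases the data satisfy (H2-a) and the assumptions of \cite{AD}.
\end{theorem}

Both constructions use time blocks accumulating at $T$. A perturbation of $K$ on one block changes the valuations made on the preceding block, and this change is offset there by a larger perturbation of $K$.

Put $\ell_n:=n^{-3/2}$, $t_n:=T-\sum_{k\ge n}\ell_k$, $I_n:=[t_n,t_{n+1}]$ and $\eps_n:=4^{-n}$. We consider $n\ge n_0$, where $n_0$ will be large, and write $t_*:=t_{n_0}>0$ and $K^0(t):=(t-t_*)^+$. For $J=[a,b]$, put
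\[
\Theta_J:=\sin\frac{W(b)-W(a)}{\sqrt{|J|}},\qquad\chi_J(s):=\one_J(s)\,e^{-\frac{b-s}{2|J|}}\cos\frac{W(s)-W(a)}{\sqrt{|J|}}.
\]
Then $\sqrt{|J|}\,\Theta_J=\int\chi_J\,dW$. Given a finite family $\mathcal J_n$ of subintervals of $I_n$, define
\[
B_n(t):=\sum_{J\in\mathcal J_n}\sqrt{|J|}\,\psi_J(t)\Theta_J,\qquad g(t):=\eps_n\E_t[B_n(t)]\quad(t\in I_n),
\]
and $g:=0$ on $[0,t_*]\cup\{T\}$. Both $B_n$ and $g$ vanish at the endpoints of $I_n$. On $I_n$,
\begin{equation}\label{dg}
dg=\eps_n(\mu_n\,dt+\sigma_n\,dW),\qquad\mu_n(t):=\E_t[\dot B_n(t)],\quad\sigma_n:=\sum_{J\in\mathcal J_n}\psi_J\chi_J.
\end{equation}
We use the following consequence of the Clark--Ocone formula: a functional of $W$ which is $k$-Lipschitz for the uniform norm has a martingale integrand bounded by $k$.

\subsection{The critical exponent. Proof of Theorem \ref{T3}(i)}
Let $\mathcal J_n$ consist of the dyadic subintervals of $I_n$ of generations $0,\dots,n-1$. The generation of length $h$ contributes to $B_n$ a function bounded by $\sqrt h$, with Lipschitz constant $2/\sqrt h$. Summing over generations gives, with an absolute constant $C$,
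\begin{equation}\label{B}
|B_n|\le4\sqrt{\ell_n},\qquad|B_n(t)-B_n(t')|\le C|t-t'|^{1/2},\qquad|\dot B_n|\le C2^{n/2}\ell_n^{-1/2}.
\end{equation}
Also $|\sigma_n|\le n$. The point is that $\sigma_n$ really is of order $n$, although the H\"older constant in \eqref{B} is bounded.

\smallskip
{\it Step 1. The perturbation.}
Let $A=0$ on $[0,t_*]$ and $\dot A=-\eps_n\mu_n/(1+g)$ on $I_n$. For large $n_0$ we have $|g|\le1/2$ and $|\dot A|\le1$. By \eqref{dg}, $M:=(1+g)e^A$ satisfies $dM=\eps_ne^A\sigma_n\,dW$ on $I_n$. It is a bounded martingale, equal to $e^A$ at every $t_n$ and at $T$. The variable
\[
Q_n:=e^{A(t_{n+1})-A(t_n)}=1+\eps_n\int_{I_n}e^{A(s)-A(t_n)}\sigma_n(s)\,dW(s)
\]
depends only on the increments of $W$ in $I_n$. Put $\Theta_n:=\Theta_{I_n}$ and $c_n:=\E[\Theta_nQ_n]$.

If $U,U'$ are centred and jointly Gaussian with variances at most one, then $\E[\cos U\cos U']\ge e^{-2}$. Hence $\E[\chi_J(s)\chi_{I_n}(s)]\ge e^{-3}$ for $s\in J$. Moreover $|e^{A(s)-A(t_n)}-1|\le2\ell_n$ on $I_n$, and $\sum_J\int\psi_J\,ds=n\ell_n/2$. By the It\^o isometry,
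\[
c_n\ge\eps_n\ell_n^{-1/2}(e^{-3}-2\ell_n)\frac{n\ell_n}2=\tfrac12(e^{-3}-2\ell_n)\,n^{1/4}\eps_n\ge4\eps_n
\]
for large $n_0$. Thus $\kappa_n:=\eps_n/c_{n+1}\in(0,1]$.

\smallskip
{\it Step 2. The terminal values.}
Define $H(T):=1$ and
\[
H(t):=\begin{cases}1+\frac{t_*-t}{2T}\,\Theta_{n_0},&t\le t_*,\\[2pt] 1-\kappa_nB_n(t)e^{A(t)-A(t_{n+1})}\,\Theta_{n+1},&t\in I_n.\end{cases}
\]
For large $n_0$ we have $|H-1|\le1/2$. By \eqref{B}, and because $H(t_n)=1$ for all $n$, the paths of $H$ are $\frac12$-H\"older on $[0,T]$ with a deterministic constant. For $u\ge t$, put
\[
N^0(t,u):=\E_u[H(t)],\qquad N^1(t,u):=\E_u[H(t)e^{A(T)}].
\]
Clearly $N^0(t,t)=1$. We have $\E_{t_m}[\Theta_me^{A(T)}]=e^{A(t_m)}c_m$. Hence for $t\in I_n$ and $t\le u\le t_{n+1}$,
\begin{equation}\label{N1}
N^1(t,u)=M(u)-\eps_ne^{A(t)}\E_u[B_n(t)].
\end{equation}
It follows that
\begin{equation}\label{val}
N^1(t,t)=e^{A(t)}\quad(t\ge t_*),\qquad N^1(t,t)=1+\tfrac{t_*-t}{2T}\,c_{n_0}>1\quad(t<t_*).
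\end{equation}

\smallskip
{\it Step 3. The martingale integrands of $N^j(t,\cdot)$ are bounded uniformly in $t$.}
Fix $n_0$, on which constants may now depend. Let $m=n+1$ if $t\in I_n$, and $m=n_0$ if $t<t_*$. Then $H(t)=1+h\Theta_m$, where $h$ is $\F_{t_m}$-measurable and $|h|\le C\sqrt{\ell_m}$. The integrand of $M$ is bounded.

Before $t_m$, the martingale $N^0(t,\cdot)$ is constant. The martingale $N^1(t,\cdot)$ is either constant or given by \eqref{N1}, with integrand bounded by $Cn\eps_n$. After $t_{m+1}$, they equal $H(t)$ and $H(t)M$. On $I_m$, they equal
\[
1+h\,\E_u[\Theta_m]\qquad\text{and}\qquad M(u)+he^{A(t_m)}\,\E_u[\Theta_mQ_m].
\]
As a functional of $W$, each $\sqrt{|J|}\,\E_s[\Theta_J]$ is $2$-Lipschitz. So for $s\in I_m$, the variables $g(s)$ and $\eps_m\mu_m(s)$ have Lipschitz constants at most $2m\eps_m$ and $2^{m+2}\eps_m/\ell_m$, which are bounded in $m$. Thus $Q_m$ is $C$-Lipschitz, and $\Theta_m$ and $\Theta_mQ_m$ are $C\ell_m^{-1/2}$-Lipschitz. This proves the claim.

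\smallskip
{\it Step 4. The two solutions.}
The $N^j$ are bounded below by a positive constant. So $dN^j(t,u)=N^j(t,u)Z^j(t,u)\,dW(u)$, with $|Z^j|\le C_0$ for a constant $C_0$. Choose $f\in C_c^\infty(\R)$ with $f(z)=z^2/2$ for $|z|\le C_0$. By It\^o's formula,
\[
\log N^j(t,t)=\log H(t)+jA(T)+\int_t^Tf(Z^j(t,s))\,ds-\int_t^TZ^j(t,s)\,dW(s).
\]
Put
\[
\xi(t):=\log H(t)+a\sqrt{T-t},\qquad L(t):=a\sqrt{T-t}+K^0(T)-K^0(t),
\]
where $a$ is so large that $\xi\ge0=L(T)$. Then $(Y^j,Z^j,K^j)$ satisfies \eqref{eq} for $j=0,1$, where
\[
Y^0:=L,\qquad Y^1(t):=L(t)+\log N^1(t,t)-A(t),\qquad K^1:=K^0+A.
\]
The process $K^1$ is nondecreasing and vanishes on $[0,t_*]$. By \eqref{val}, $Y^1=L$ on $[t_*,T]$ and $Y^1>L$ on $[0,t_*)$. Both triples are therefore solutions. \qed

\subsection{A Lipschitz driver. Proof of Theorem \ref{T3}(ii)}
Let $\mathcal J_n$ be the partition of $I_n$ into $n^2$ intervals of length $h_n:=\ell_n/n^2$. Then $|B_n|\le\sqrt{h_n}$, $|\dot B_n|\le2/\sqrt{h_n}$ and $|\sigma_n|\le1$. Put $\dot A:=-\eps_n\mu_n$ and $\zeta:=\eps_n\sigma_n$ on $I_n$, with $A=\zeta=0$ on $[0,t_*]$. For large $n_0$ we have $|\dot A|\le1$. By \eqref{dg},
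\begin{equation}\label{Ag}
A(T)-A(t)=g(t)+\int_t^T\zeta\,dW.
\end{equation}
By Brownian scaling, $\E\int_{I_n}(\sigma_n-\frac12)^+ds=p\ell_n$ with an absolute constant $p$. It is positive because $e^{-1/4}>\frac12$. Put $\theta_n:=(\sigma_n-\frac12)^+/(p\ell_n)$. Then $\int\theta_n\,ds=1+\int_{I_n}v_n\,dW$ for some $v_n$. The Lipschitz bound, applied on each $J\in\mathcal J_n$, gives $|\theta_n|+|v_n|\le C/\ell_n$.

For a small $\rho>0$, define $k(T,s):=0$ and
\[
k(t,s):=\begin{cases}\rho(t_*-t)\,\theta_{n_0}(s),&t\le t_*,\\ -\eps_nB_n(t)\,\theta_{n+1}(s),&t\in I_n.\end{cases}
\]
This field is bounded, progressive in $s$, and Lipschitz in $t$ with a deterministic constant. We have
\begin{equation}\label{kint}
\int_t^Tk(t,s)\,ds=\rho(t_*-t)^+-g(t)+\int_t^TV(t,s)\,dW(s).
\end{equation}
Here $V(t,\cdot)=-\eps_nB_n(t)v_{n+1}$ on $I_{n+1}$ if $t\in I_n$, and $V(t,\cdot)=\rho(t_*-t)v_{n_0}$ if $t\le t_*$. Put $Z^1:=\zeta+V$.

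If $t\in I_n$ and $k(t,s)\ne0$, then $\zeta(s)\ge\eps_n/8$, whereas
\[
|k(t,s)|+|V(t,s)|\le C\eps_n\sqrt{h_n}/\ell_{n+1}\le Cn^{-1/4}\eps_n.
\]
So $|k|\le|Z^1|$ for $t\ge t_*$ if $n_0$ is large. The same holds for $t<t_*$ if $\rho$ is then chosen small. Take
\[
f(t,s,z):=\max\{-|z|,\min\{|z|,k(t,s)\}\},\qquad\xi:=0,\qquad L:=K^0(T)-K^0.
\]
The driver is bounded and Lipschitz in $(t,z)$. It vanishes at $z=0$ and equals $k(t,s)$ at $z=Z^1(t,s)$. Thus $(L,0,K^0)$ is a solution. By \eqref{Ag} and \eqref{kint}, so is $(L+\rho(t_*-\cdot)^+,Z^1,K^0+A)$. \qed

\section{Application to time-inconsistent stopping}\label{App}

An agent holds a contract which she may surrender at any time $t$ for $L(t)$. The issuer adds a stream of payments $K$ to keep her. At time $t$ she values holding the contract to maturity, payments included, by the recursive utility $Y(t)$ of \eqref{eq}. Her preferences change with $t$, but the payments are actual cash flows, so all her selves face the same $K$.

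The constraint $Y\ge L$ says that no self gains by stopping when her successors never stop. In the language of Huang and Nguyen-Huu \cite{HN}, never stopping is then an equilibrium. Suppose first that surrender and payments are restricted to a finite grid. At each date the issuer pays the least amount which retains the current self, given the later payments. This is the backward induction \eqref{disc}.

\begin{proposition}\label{bi}
Assume (H1), (H2) and (H3) with $\alpha>1/2$. Along any sequence of grids with mesh tending to zero, the discrete triples converge for the distance $\mathbf d$ to the unique solution associated with $(f,\xi,L)$. In particular, the limiting payment stream does not depend on the grids.
\end{proposition}

\begin{proof}
Apply \eqref{key} to a discrete triple and the solution, and use Lemma \ref{cons}.
\end{proof}

\begin{remark}
Assume (H1) and (H2), and let $(Y,Z,K)$ be any solution. Then $\widetilde Y(t,u):=P(u)+R(t,u)$ is the value of the contract at time $u$ under the preferences of time $t$. Put $\Delta(t,u):=\widetilde Y(t,u)-Y(u)$, the disagreement between selves $t$ and $u$. By \eqref{pot} and \eqref{acc}, for every stopping time $\tau\ge t$,
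\[
Y(t)=\E_t\Big[\int_t^\tau f(t,s,Y(s),Z(t,s))\,ds+Y(\tau)+\Delta(t,\tau)+K(\tau)-K(t)\Big].
\]
Properties (b) and (c) of Definition \ref{def} then show that $Y(t)$ equals
\[
\esssup_{\tau\ge t}\E_t\Big[\int_t^\tau f(t,s,Y(s),Z(t,s))\,ds+(L(\tau)+\Delta(t,\tau))\one_{\{\tau<T\}}+\xi(t)\one_{\{\tau=T\}}\Big],
\]
and that $\inf\{u\ge t:Y(u)=L(u)\}\wedge T$ is optimal. In \cite{AD} each self has her own stopping region. Here, once the reward is corrected by $\Delta$, the single region $\{Y=L\}$ is optimal for all of them.
\end{remark}

\end{document}
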